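# A randomized memoryless list update rule that is $(2+\varepsilon)$-competitive and near-optimal for i.i.d. accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

The two classical self-organizing list rules have complementary strengths. Move-to-Front is 2-competitive, but loses a constant factor on i.i.d. Zipfian accesses. Transposition is within an additive constant of the optimum for every i.i.d. distribution, but its competitive ratio is unbounded. Indyk, Quaye, Rubinfeld and Silwal sought one policy that does well in both settings, and trained a reinforcement learning agent for this purpose.

We prove that both guarantees can be obtained without any memory. For every $0<\varepsilon\le1$, we give a randomized rule that is $(2+\varepsilon)$-competitive against oblivious adversaries. For every i.i.d. distribution, its expected average cost is at most $\mathrm{OPT}+O(\varepsilon^{-7})$ after polynomially many accesses. The rule sees only the current list and the accessed item, and it only moves that item forward. It uses key comparisons to run occasional statistical tests inside the order of the list. We also show that no rule which moves the accessed item forward based on its position alone can have both guarantees, even with randomization. The polynomial in our bound has very large degree, so the result is one of existence rather than a practical algorithm.

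**Keywords:** list update, self-organizing lists, memoryless algorithms, best of both worlds

## 1. Introduction

In the list update problem, $n$ items are kept in a list, and a request costs the position of the requested item. That item may then be moved forward for free. A rule is *memoryless*, or *self-organizing*, if its action depends only on the current list and the requested item.

The two standard ways of evaluating such rules favor different ones. On arbitrary sequences, Move-to-Front (MTF) pays at most twice the offline optimum, while Transposition has unbounded competitive ratio (Sleator and Tarjan, 1985). On i.i.d. requests, Transposition is the better rule (Rivest, 1976). Indyk et al. (2025) proved that its stationary cost is $(1+o(1))\mathrm{OPT}$ for Zipf($\alpha$) with $0<\alpha\le2$, where OPT is the cost of the best fixed order. MTF pays about $1.386\,\mathrm{OPT}$ for Zipf(1). Coester (2026) improved the bound for Transposition to $\mathrm{OPT}+1$ for all distributions, and Mizgerd (2026) showed that $\mathrm{OPT}+O(1)$ is reached in polynomial time.

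This leaves the second question of Indyk et al. (2025): can one policy do well in both settings? They considered switching between MTF and Transposition, but set this aside because detecting a change in the requests seems to need frequency counters. They trained a deep Q-learning agent instead and evaluated it experimentally. To our knowledge, no memoryless rule with bounded competitive ratio was known to achieve $(1+o(1))\mathrm{OPT}$, even for Zipf(1).

We show that no counters are needed. Let $\mathrm{OFF}(\sigma)$ denote the optimal offline cost of a sequence $\sigma$.

**Theorem 1.1** *For every $n$ and $0<\varepsilon\le1$, there is a randomized memoryless rule AT, which compares keys and only moves the requested item forward, with the following properties.*

*(a) Let $\sigma$ be any fixed sequence of $m$ requests. If the first key of the initial list is smaller than the second, then*
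$$\mathbb E[\mathrm{AT}(\sigma)]\le(1+\varepsilon/2)\,(\mathrm{MTF}(\sigma)+m)\le(2+\varepsilon)\,\mathrm{OFF}(\sigma).$$
*For other initial lists, the same bounds hold with an additive term $10n^{77}$.*

*(b) For every distribution $p$, every initial list and every $m\ge n^{77}$, the expected average cost of AT on $m$ i.i.d. requests from $p$ is at most $\mathrm{OPT}(p)+O(\varepsilon^{-7})$. The implied constant is absolute.*

AT stands for *Audited Transposition*. By averaging over the initial list, the bound in (b) also holds for every stationary distribution of the rule.

For Zipf($\alpha$) with $0<\alpha\le2$, we have $\mathrm{OPT}=\Omega(\log n)$. Taking $\varepsilon=(\log n)^{-1/8}$ therefore gives a single memoryless rule that is $(2+o(1))$-competitive and has stationary cost $(1+o(1))\mathrm{OPT}$ for all of these distributions.

Our second result shows that the classical kind of rule cannot achieve this. Call a rule *positional* if it moves the requested item forward by a random distance whose law depends only on the item's position. Examples are MTF, Transposition, and rules that move items among fixed buckets of positions.

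**Theorem 1.2** *Let $c\ge1$. If a positional rule on $n$ items has long-run expected cost at most $\mathrm{OPT}(p)+c$ for every $p$, then its competitive ratio against oblivious adversaries is $\Omega((n/c)^{1/4})$.*

## 2. Preliminaries and Cost Model

The items are the keys $1,\dots,n$, and $\pi(x)$ is the position of $x$ in the list $\pi$. The order of the keys is unrelated to the access probabilities $p_x$. Put $\mathrm{Cost}(\pi)=\sum_xp_x\pi(x)$ and $\mathrm{OPT}(p)=\min_\pi\mathrm{Cost}(\pi)$. Sorting $\pi$ by adjacent swaps shows that its excess cost is
$$X(\pi):=\mathrm{Cost}(\pi)-\mathrm{OPT}(p)=\sum_{\pi(x)<\pi(y)}(p_y-p_x)_+ .\tag{1}$$

**Cost Model.** A request costs the position of its item, which may then move forward for free. The offline optimum starts from the same list, and may also swap any adjacent items at unit cost.

We use the definition of a memoryless rule from Indyk et al. (2025), with fresh random coins allowed. Thus a rule maps the list and the requested item to a distribution over new lists. It may inspect the whole list, but it has no clock and retains no random bits.

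**Known results.** We rely on two earlier theorems.

- (Sleator and Tarjan, 1985.) For every sequence $\sigma$ of length $m$, we have $\mathrm{MTF}(\sigma)+m\le2\,\mathrm{OFF}(\sigma)$.
- (Mizgerd, 2026, Theorem 1.2.) For every distribution $p$ on $n$ items, every initial list and every $t\ge n^{29}$, the list $\pi_t$ of Transposition after $t$ i.i.d. requests satisfies $\mathbb E X(\pi_t)\le1250$.

**Other related works.** MTF has stationary cost at most $\frac\pi2\mathrm{OPT}$ (Chung et al., 1988). The 2-competitive Timestamp algorithm achieves $1.34\,\mathrm{OPT}$ using memory (Albers and Mitzenmacher, 1998). Bitner (1979) proposed a hybrid of MTF and Transposition. With memory and randomization, one can achieve competitive ratio 1.6 (Albers et al., 1995), and one can combine algorithms by expert methods (Blum and Burch, 2000). The difficulty in Theorem 1.1 is the absence of memory.

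Several ingredients have precedents. Storing bits in the order of keys is standard for implicit data structures (Munro, 1986), although there the structure chooses which keys to move. The link between inserting a key and inserting an ascent or descent underlies the permutation codes of Levenshtein (1992). Rare random transitions replace memory in Hellman and Cover (1970) and Raghavan and Snir (1994). Analyzing a list pair by pair goes back to Bentley and McGeoch (1985).

## 3. Theoretical Analysis

This section defines AT and states the lemmas behind Theorem 1.1. Complete proofs are in Appendix A.

### 3.1. Proof Overview and Intuition

The relative order of the first few keys records a *mode*. In Front mode, the rule imitates MTF. In Sort mode, it runs a very lazy version of Transposition. Occasionally Sort mode is interrupted by an *audit*, which may raise an *alarm* and send the rule to Front mode.

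The rule leaves Front mode at a rate proportional to the cost it pays there. Each visit to Front mode therefore has a large, fixed expected cost, to which we charge the damage done before the next alarm. For this to work, alarms must occur at a rate at least proportional to the loss against MTF. On i.i.d. requests, the same normalized rate must be bounded independently of $n$, although the cost per request may be of order $n$.

**What an audit checks.** Suppose $x$ is ahead of $y$. Call the time between consecutive requests to $y$ a *gap*. For this pair, a fixed list pays 1 per gap, while MTF pays 2 for each gap containing a request to $x$. So the fixed order is no worse than MTF if half of the gaps contain $x$. Under i.i.d. requests, this holds on average exactly when $p_x\ge p_y$. An audit picks one pair and tests this condition.

**Testing without memory.** There are three obstacles.

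1. The rule cannot choose which item moves. We show that any requested item can write a chosen letter into the pattern of ascents and descents ahead of it. This gives a tape on which the audit names its pair.
2. The items needed to write the tape may never be requested. We treat this as evidence against the current order, since those items stand ahead of items that are requested.
3. A pair must be tested at a rate proportional to the frequency of $y$. We ensure this by letting exactly the same set of items start audits and end their waiting period.

### 3.2. Setup of the Proof

Let $\delta=\varepsilon/100$. Let $k(b)$ be the number of binary digits of $b$, and let $s(b)=\lceil\delta^{-2}\ln b\rceil$. Let $B$ be the least positive integer such that
$$10k(b)+17+2s(b)^2<\delta b\qquad\text{for all } b\ge B.\tag{2}$$
Then $17/\delta<B=O(\delta^{-5}\log^2(1/\delta))$. If $n<B$, MTF already satisfies Theorem 1.1, so assume $n\ge B$. Set
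$$\mu=n^{-30},\quad R=n^{33},\quad W=n^{35},\quad \lambda=1/W,\quad \gamma=n^{-70},\quad K=n^7,\quad \kappa=\gamma/K .$$

A request at position $b$ is *shallow* if $3\le b<B$, and *deep* if $b\ge B$. Requests at positions 1 and 2 never change the list.

**Words.** The *word* of a block of consecutive items has one letter for each adjacent pair: $U$ if the keys increase, and $D$ if they decrease.

**Lemma 1** *Suppose a block has word $v$, and $v'$ is obtained by inserting one letter into $v$. Any item behind the block can be moved into the block, possibly at one of its ends, so that the enlarged block has word $v'$.*

**Modes.** Let $H=DDUDUUDUUUU$, and let $H^-$ be $H$ without its first letter. The word of the whole list determines the mode.

| Word begins with | Mode |
|---|---|
| $U$ | Front |
| $DU$ | Setup |
| $H$ | Sort |
| $DD$, but not $H$ | Audit |

Outside Front mode, a request at position $b\ge3$ can apply Lemma 1 to the first two items. It can raise an *alarm* by turning $D$ into $UD$, which enters Front mode. It can also *release* by turning $D$ into $DU$, which enters Setup mode.

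We now specify the action on a request at position $b\ge3$. If no action is specified, nothing moves.

**Front mode.** With probability $\delta\kappa b$, *exit* to Setup mode by turning the initial $U$ into $DU$. Otherwise, move the item to position 1 or 2 so that the word still begins with $U$. This is Lemma 1 for the block consisting of the first item.

**Setup mode.** A shallow request raises an alarm with probability $\kappa b$. For a deep request, let $v$ be the longest common prefix of the word and $H^-$. If $v\ne H^-$, append the next letter of $H^-$ to $v$. Otherwise prepend $D$, which enters Sort mode. A visit to Setup mode contains at most 9 deep requests.

**Sort mode.** Items at positions at least 9 are *active*, and items at positions at least 13 form the *body*. The following events are mutually exclusive.

- If the request is shallow, raise an alarm with probability $\kappa b$.
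- If $b\ge9$, start a *solo audit* with probability $\gamma b/n$, by moving the item to position 4.
- If $b\ge9$, start a *pair audit* with probability $\gamma$, by moving the item to position 7.
- If $b\ge13$, make a *sorting step* with probability $\lambda$. With probability $\mu$ this step is a *flush*, which moves the item to position 13. Otherwise it is a Transposition step within the body.

Alarms raised in Setup or Sort mode are called *direct*. The item that starts an audit is its *starter*.

Starting a solo audit changes the fifth letter to $D$. Starting a pair audit keeps the fifth letter $U$ and changes the eighth to $D$. Both preserve the initial $DD$. The first nine items then stay in place until the audit ends. Hence the list shows the type of audit, the starter, and the items that were active at the start, namely the starter and those at positions at least 10. We continue to call these items active.

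**The tape.** In a pair audit, the *tape* is the shortest block that begins at position 10 and whose word ends in $UU$. Positions 9 to 12 hold increasing keys in Sort mode, so the tape initially has word $UU$.

The *writer* is the item two positions after the end of the tape. A *write* moves the writer into the tape so as to prepend a letter. Odd-numbered writes prepend $D$. Even-numbered writes prepend a data bit, with $U=1$ and $D=0$. After $2j$ writes, the tape has word
$$u_jD\,u_{j-1}D\cdots u_1D\,UU .$$
So the number of writes and the string $u=u_1\cdots u_j$ can be read from the list. The $i$th writer is the item that stood at position $13+i$ just after the start, and its write changes nothing beyond that position.

Writing stops once $u$ is a complete *plan*. A plan has $5k+2$ bits for some $k\ge0$. It consists of $1^k0$, then four $k$-bit integers $a,b,r,r'$, then a check bit. All bits except the check bit are fair coins. The check bit is 1, and the plan is *valid*, exactly when:

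- $B\le b\le n$, $k=k(b)$, and $\delta b\le a\le(1-\delta)b$; and
- $r$ and $r'$ are the ranks, among the first $b$ keys, of the item $x$ at position $a$ and the item $y$ at position $b$.

**Audit mode.** A request at position $b\ge3$ is handled as follows.

1. With probability $1/(4W)$, *time out* and release.
2. Otherwise, if a trial is running, follow the trial rules below.
3. Otherwise, if the item is active, it *rings* with probability $1/R$.
4. If none of this happens, and the item is the writer of an incomplete tape, it writes.

A ring has the following effects.

- **Solo.** In a solo audit, a ring by the starter raises an alarm with probability $n/K$.
- **Stall.** In a pair audit, if $b\ge B$ and $u$ is a proper prefix of $1^{k(b)}0^{4k(b)+2}$, raise an alarm with probability $2^{|u|}b/K$.
- **Trial.** In a pair audit with a valid plan, a ring by its item $y$ starts a trial by moving $y$ forward one place.

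A ring that neither raises an alarm nor starts a trial releases.

**Trials.** Let $a,b,k$ be as in the plan, and let $s=s(b)$. A trial observes the next $s$ gaps of $y$. Its state consists of the number $j$ of completed gaps, the number $h$ of those that contained $x$, and a bit $f$ recording whether the current gap contains $x$. The state is stored in the total displacement
$$\Delta=(a-\pi(x))+(b-\pi(y))=1+2sj+2h+f .$$

A request to $x$ with $f=0$ moves $x$ forward one place. A request to $y$ with $j<s-1$ moves $y$ forward $2s+f$ places. A request to $y$ with $j=s-1$ ends the trial. If $h+f<(\frac12-2\delta)s$ at that point, it raises an alarm with probability $2^{5k+1}/K$. If it raises no alarm, it releases.

Since $\Delta\le2s^2$, inequality (2) shows that $x$ never reaches the tape and $y$ never reaches position $a$. The set of the first $b$ keys does not change, so the ranks $r,r'$ identify $x$ and $y$ throughout. A trial is running exactly when the plan is valid and $\Delta>0$, and $\Delta$ determines $(j,h,f)$.

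All stated probabilities are at most 1, because $2^{5k(b)+1}b\le64n^6\le K$. The initial list may be in Audit mode without coming from a real audit. For such lists, skip any instruction that is undefined or would alter the first nine items other than by an alarm or release. This completes the definition of a memoryless rule.

### 3.3. Sketch of Main Analysis

The alarm probabilities are chosen to cancel the probabilities of the tape contents. As a result, every pair receives the same weight.

**Lemma 2** *Consider a pair audit with timeouts switched off. Fix the requests and the time of the ring. Let $y$ be the ringing item, and measure all positions just after the start. Let $b$ be the position of $y$. If $b<B$, there is no alarm. Otherwise, let $k=k(b)$, and let $w_1,\dots,w_{10k+4}$ be the items at positions $14,\dots,10k+17$.*

*(i) If $w_1,\dots,w_{10k+4}$ is not a subsequence of the requests strictly between the start and the ring, the alarm probability is $b/K$.*

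*(ii) Otherwise, consider each $x$ with position in $[\delta b,(1-\delta)b]$ such that the next $s(b)$ gaps of $y$ exist and fewer than $(\frac12-2\delta)s(b)$ of them contain $x$. With probability $1/K$, the audit tries $(x,y)$ and raises an alarm. These events are disjoint, and there are no other alarms.*

The next lemma is the main estimate for arbitrary sequences. Fix an infinite sequence $\sigma$, and let $d_t$ be the cost of MTF at time $t$. For a list $\pi$ in Sort mode, let $\varphi_t(\pi)$ be the probability that request $t$, served from $\pi$, starts an audit that ends in an alarm.

**Lemma 3** *For every $\pi$ in Sort mode and every finite interval $I$ of times,*
$$\sum_{t\in I:\ \pi(\sigma_t)\ge B}\pi(\sigma_t)\ \le\ (1+10\delta)\sum_{t\in I}(d_t-1)+\frac9\kappa\sum_{t\in I}\varphi_t(\pi)+\delta(|I|+W).$$

For i.i.d. requests, we need alarms to be rare. Besides the excess $X$, we must control stalls caused by rarely requested writers. Define
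$$Y(\pi)=n\sum_{13\le\pi(w)<\pi(y)}p_y\min\Big(1,\frac1{Rp_w}\Big),$$
where the minimum is 1 if $p_w=0$.

**Lemma 4** *Let the requests be i.i.d., and let $\pi$ be in Sort mode. The probability that the next request raises a direct alarm, or starts an audit that ends in an alarm, is at most*
$$\kappa\,\big(B+11+X(\pi)/\delta+Y(\pi)\big).$$

Finally, the sorting steps make both quantities small. Transposition controls $X$, and the rare flushes control $Y$.

**Lemma 5** *Start from any list in Sort mode, and serve $T=n^{68}$ i.i.d. requests with alarms and audits switched off. The resulting list satisfies $\mathbb EX\le1264$ and $\mathbb EY\le2$.*

**Putting everything together.** By Lemma 3, the loss against MTF is essentially $9/\kappa$ per alarm. Each exit from Front mode takes an expected cost of at least $1/(\delta\kappa)$, so this loss is an $O(\delta)$ fraction of the total. This gives part (a). On i.i.d. requests, Lemmas 4 and 5 give $O(\kappa B)$ alarms per request. Front mode then contributes $O(B/\delta)$ per request, which gives part (b). Appendix A.1 contains the accounting.

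## 4. Limits of Positional Rules

Theorem 1.2, proved in Appendix A.2, rests on a conflict between the two goals. A long move in a nearly sorted list creates many inversions, so a near-optimal positional rule makes short moves from most positions. It then takes too long to bring a new working set to the front.

Three questions remain open.

- Can a deterministic rule have the guarantees of Theorem 1.1?
- Can the time bound be brought down to a small polynomial?
- What is possible for rules that see only the requested item and its position? This is the information available to the agent of Indyk et al. (2025), and neither of our theorems settles that case.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** By symmetry, assume the new letter is $U$. It is inserted at the place of some item of the block. Take the maximal increasing stretch of the block that contains this item, possibly a single item. Insert the requested item into that stretch in sorted order.

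The stretch gains one ascent. Its first key does not increase and its last key does not decrease, so the descents on either side, if present, remain descents. The new word is $v'$. ∎

**Proof of Lemma 2.** An alarm requires a stall or a trial. Either one requires that $y$ currently has some position $b'\ge B$, and that at most $10k(b')+4$ writes have occurred. By (2), these writes have not moved $y$, so $b'=b$. This settles the case $b<B$.

Let $i\le10k+4$ be the length of the longest prefix of $w_1,w_2,\dots$ that is a subsequence of the intervening requests. It does not depend on the tape coins. These $i$ writes take place unless a shorter plan is completed first.

In case (i), $i<10k+4$, so no valid plan for $y$ is complete. Let $j=\lfloor i/2\rfloor\le5k+1$. No plan is a proper prefix of another. Hence a stall occurs exactly when the first $j$ coins agree with $1^k0^{4k+2}$, and the alarm probability is $2^{-j}\cdot2^jb/K$.

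In case (ii), the tape holds a complete plan or at least $5k+2$ bits, so there is no stall. Each $x$ with position in $[\delta b,(1-\delta)b]$ corresponds to exactly one valid plan for $(x,y)$, because by (2) the writes change neither the positions nor the ranks of $x$ and $y$. That plan is written with probability $2^{-(5k+1)}$. Its trial raises an alarm with probability $2^{5k+1}/K$ if the condition on the gaps holds, and never otherwise. ∎

**Proof of Lemma 3.** Let $y$ have position $b=\pi(y)\ge B$. Call $x$ *eligible* for $y$ if $2\delta b\le\pi(x)\le(1-2\delta)b$. Call a request to $y$ at time $t$ *bad for $x$* if both of the following hold:

- the next $s(b+1)$ requests to $y$ occur by time $t+W$;
- for each $s\in\{s(b),s(b+1)\}$, fewer than $(\frac12-2\delta)s$ of the next $s$ gaps contain $x$.

For a deep request $t\in I$, let $e_t$ be the number of eligible items, and let $g_t$ be the number of those for which $t$ is bad. Since $e_t\ge(1-4\delta)b-1$ and $\delta b\ge2$,
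$$(1-5\delta)\,\pi(\sigma_t)\le e_t-1=(e_t-g_t)+(g_t-1).\tag{3}$$
We charge the first term to MTF and the second to alarms.

*Charging to MTF.* Fix an eligible pair $(x,y)$. Let $S_{xy}$ be the number of gaps of $y$ that lie within $I$ and contain $x$. Scan the requests to $y$ in $I$, stopping when fewer than $s(b+1)$ later ones remain in $I$. Note that $s(b+1)\le n$ by (2). At the current request, do the following.

- If it is bad for $x$, advance by one request.
- If the next $s(b+1)$ requests to $y$ take more than $W$ time steps, advance by $s(b+1)$. This happens at most $|I|/W$ times.
- Otherwise, advance by a value $s$ for which at least $(\frac12-2\delta)s$ of the next $s$ gaps contain $x$.

So the number of requests to $y$ in $I$ that are not bad for $x$ is at most
$$\frac{2S_{xy}}{1-4\delta}+n\Big(1+\frac{|I|}W\Big).$$

In each gap counted by $S_{xy}$, MTF has $y$ ahead of $x$ at the first request to $x$. It has $x$ ahead of $y$ at the closing request to $y$. Each unordered pair is eligible at most once, so $\sum 2S_{xy}\le\sum_{t\in I}(d_t-1)$. Therefore
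$$\sum_{t\text{ deep}}(e_t-g_t)\le\frac1{1-4\delta}\sum_{t\in I}(d_t-1)+n^3\Big(1+\frac{|I|}W\Big).\tag{4}$$

*Charging to alarms.* Cut $I$ into at most $1+|I|/W$ intervals of length at most $W$. Call a deep request *late* if at least $R$ requests to active items precede it in its interval. At most $R(1+|I|/W)$ deep requests are not late.

Let $t$ be a late request to $y$, and let $\tau$ be one of the last $R$ active requests before $t$. Let $\varphi_{\tau,t}$ be the probability that $\tau$, served from $\pi$, starts an audit that rings at $t$ and ends in an alarm. We claim that
$$\varphi_{\tau,t}\ge\frac{\kappa\,(g_t-1)}{8R}.\tag{5}$$

Draw the timeout and ring coins in advance. Consider the event that no timeout coin succeeds in the $2W$ steps after $\tau$, and that the first ring is at $t$. The set of active items is fixed during an audit, so this event has probability at least
$$\frac12\Big(1-\frac1R\Big)^{R-1}\frac1R\ge\frac1{8R}.$$
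Condition on it.

If $\sigma_\tau=y$, a solo audit starts and raises an alarm with probability $(\gamma b/n)(n/K)=\kappa b\ge\kappa g_t$.

If $\sigma_\tau\ne y$, a pair audit starts with probability $\gamma$. Then $y$ has position $b'\in\{b,b+1\}$, and every eligible $x\ne\sigma_\tau$ has position in $[\delta b',(1-\delta)b']$. In case (i) of Lemma 2, the alarm probability is $b'/K\ge g_t/K$. In case (ii), at least $g_t-1$ items contribute $1/K$ each. Their trials end by time $t+W\le\tau+2W$, so timeouts do not affect them. This proves (5).

An audit rings at most once, so $\sum_t\varphi_{\tau,t}\le\varphi_\tau(\pi)$. Sum (5) over the $R$ choices of $\tau$ and over all late $t$, and use $g_t\le n$ for the other deep requests. We obtain
$$\sum_{t\text{ deep}}(g_t-1)\le\frac8\kappa\sum_{\tau\in I}\varphi_\tau(\pi)+nR\Big(1+\frac{|I|}W\Big).\tag{6}$$

Now combine (3), (4) and (6). The lemma follows because $\delta\le1/100$ and $\delta n\ge3$ imply
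$$\frac1{(1-4\delta)(1-5\delta)}\le1+10\delta,\qquad\frac8{1-5\delta}\le9,\qquad\frac{n^3+nR}{1-5\delta}\le\delta W.$$
∎

**Proof of Lemma 4.** A direct alarm has probability at most $\kappa B$. For audits we may switch off timeouts, since this can only increase the alarm probability.

Let $P$ be the total probability of the active items. If $P=0$, no audit starts. Otherwise, the ringing item is the active item $y$ with probability $p_y/P$. It is independent of the starter, the time of the ring and all earlier requests.

*Solo audits.* These contribute $\kappa\sum_{y\text{ active}}\pi(y)p_y^2/P$. The position $\pi(y)$ equals 9 plus the number of active $x$ ahead of $y$. For each such $x$,
$$p_y^2/P\le p_xp_y/P+(p_y-p_x)_+ .$$
By (1), the contribution is at most $\kappa(9+1+X(\pi))$.

*Pair audits.* Fix the starter and the ringing item $y$, and use the notation of Lemma 2 with $b\ge B$. All the $w_i$ are body items ahead of $y$ in $\pi$.

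In case (i), the ring arrives while we wait for some $w=w_i$. For a given $i$, this has probability at most
$$\frac{P/R}{P/R+(1-1/R)p_w}\le\min\Big(1,\frac1{Rp_w}\Big),$$
where we used $p_w\le P\le1$.

In case (ii), the gaps after the ring contain $x$ independently, each with probability $q=p_x/(p_x+p_y)$. If $q\ge\frac12-\delta$, Hoeffding's inequality shows that the condition in Lemma 2 holds with probability at most $e^{-2\delta^2s(b)}\le b^{-2}$. These terms sum to at most 1. If $q<\frac12-\delta$, then $p_y-p_x>2\delta p_y$, so we may bound the probability by $(p_y-p_x)/(2\delta p_y)$.

Thus, given the starter and $y$, the alarm probability is at most
$$\frac1K\Bigg[n\sum_{w:\,13\le\pi(w)<\pi(y)}\min\Big(1,\frac1{Rp_w}\Big)+1+\sum_{x:\,\pi(x)<\pi(y)}\frac{(p_y-p_x)_+}{2\delta p_y}\Bigg].$$

A pair audit starts and is rung by $y$ with probability $\gamma P\cdot p_y/P=\gamma p_y$. So pair audits contribute at most $\kappa\,(Y(\pi)+1+X(\pi)/(2\delta))$. Adding the three contributions proves the lemma. ∎

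**Proof of Lemma 5.** The set of body items is fixed. Let $Q$ be its total probability. If $Q=0$, then $X\le12$ and $Y=0$, so assume $Q>0$.

Let $X'\le n$ be the excess cost of the body, viewed as a list under the conditional distribution. The optimal cost of that list, multiplied by $Q$, is at most $\mathrm{OPT}(p)$. Hence $X\le12+QX'$.

Let $N=n^{29}$. By Markov's inequality for the time of the $N$th sorting step, fewer than $N$ steps occur with probability at most $N/(\lambda QT)=n^{-4}/Q$. A flush occurs among the last $N$ steps with probability at most $\mu N=1/n$.

Given the times and types of the steps, their items are i.i.d. from the conditional distribution. So outside these two events, Mizgerd's theorem applies to the last $N$ steps. This gives
$$\mathbb EX\le12+1250+n^{-3}+1\le1264.$$

Now fix body items $w\ne y$ with $p_y>0$. After a flush of $y$, the item $w$ can pass $y$ only by a sorting step of its own. So if $w$ ends ahead of $y$, either $y$ was never flushed, or $w$ made a sorting step after the last flush of $y$. Hence
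$$\Pr[w\text{ ends ahead of }y]\le(1-\lambda\mu p_y)^T+\frac{p_w}{p_w+\mu p_y}\le\frac1{\lambda\mu Tp_y}+\frac{p_w}{\mu p_y}.$$
Each of the at most $n^2$ pairs therefore contributes at most $n\big(\frac1{\lambda\mu T}+\frac1{\mu R}\big)=2n^{-2}$ to $\mathbb EY$. ∎

### A.1. Proving the Main Theorem

Let $\pi_t$ be the list before request $t$, and let $C$ be the cost of the first $m$ requests. Set $\iota=0$ if the initial mode is Front, and $\iota=1$ otherwise. Extend the request sequence beyond time $m$, arbitrarily in part (a) and by i.i.d. requests in part (b). We begin with three facts used in both parts.

**Number of visits.** Let $J$ count the exits, direct alarms and audit starts by time $m$. Each request causes one of these with probability at most $3\gamma$, so $\mathbb EJ\le3\gamma m$.

Between these events, the only possible mode changes are Audit to Front, Audit to Setup, and Setup to Sort. Thus each mode is visited at most $J+\iota$ times, not counting an initial visit to Front mode.

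**Overhead.** Deep requests cost at most $9n$ per visit to Setup mode. Because of timeouts, requests at positions at least 3 cost at most $4nW$ per audit in expectation.

**Alarms and exits.** Let $Z$ be the number of exits by time $m$. Let $V$ count the alarms raised by time $m$, together with a possible later alarm of an audit under way at time $m$. Alarms and exits alternate, so
$$V\le Z+\iota,\qquad Z\le V+1.$$
Let $C_F$ be the cost of requests at positions at least 3 in Front mode. By the definition of the exit probability,
$$\mathbb EZ=\delta\kappa\,\mathbb EC_F.\tag{7}$$

**Proof of Theorem 1.1(a).** Put $M=\sum_{t\le m}(d_t+1)=\mathrm{MTF}(\sigma)+m$, so that $M\ge2m$.

In Front mode, an item is at position at most 2 after its request, unless that request exits. It is then passed only by items that are requested. So a later request to it in the same visit costs at most $d_t+1$. First requests cost at most $n^2$ per visit. In an initial visit, they cost at most $d_t$ each, since every item ahead of the requested one either began ahead of it or has been requested.

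Outside Front mode, requests at positions 1 and 2 cost at most 2. Shallow requests in Setup and Sort mode have expected total cost $1/\kappa$ times the expected number of direct alarms.

For deep requests in Sort mode, cut each visit after every sorting step. The list is constant on each resulting interval. The expected number of intervals is at most $(\lambda+3\gamma)m+\iota\le2m/W+\iota$. Lemma 3 holds for every list and interval, so it applies to each of them.

Because $\sigma$ is fixed in advance, the expectation of $\sum_{t\text{ in Sort}}\varphi_t(\pi_t)$ is the expected number of audits started by time $m$ that end in an alarm. Adding all the costs gives
$$\mathbb EC\le(1+10\delta)M+\frac9\kappa\,\mathbb EV+3\delta m+\iota\delta W+(n^2+9n+4nW)(3\gamma m+\iota).$$

The last three terms total at most $4\delta m+6\iota n^{36}$. By (7), $\mathbb EV\le\iota+\delta\kappa\,\mathbb EC$. Therefore
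$$(1-9\delta)\,\mathbb EC\le(1+12\delta)M+\iota\,(9n^{77}+6n^{36}).$$
Since $\delta=\varepsilon/100\le1/100$, this yields
$$\mathbb EC\le(1+25\delta)M+10\iota n^{77}\le(1+\varepsilon/2)M+10\iota n^{77}.$$
Finally, $M\le2\,\mathrm{OFF}(\sigma)$ by the theorem of Sleator and Tarjan. ∎

**Proof of Theorem 1.1(b).** Call a time $t>T$ *settled* if $\pi_{t-T},\dots,\pi_t$ are all in Sort mode. Whenever $\pi_{t-T}$ is in Sort mode, run the process of Lemma 5 from it, using the same requests and sorting coins as AT. If $t$ is settled, this process ends at $\pi_t$. Since $X,Y\ge0$,
$$\mathbb E[X(\pi_t)\mathbf 1_{t\text{ settled}}]\le1264,\qquad\mathbb E[Y(\pi_t)\mathbf 1_{t\text{ settled}}]\le2.$$

At most $T(J+1)$ times in Sort mode are not settled, and we always have $X,Y\le n^2$. These times contribute at most $n^2T(3\gamma m+1)\le4m$ in expectation to each sum below. Hence
$$\mathbb E\sum_{t\text{ in Sort}}X(\pi_t)\le1268\,m,\qquad\mathbb E\sum_{t\text{ in Sort}}Y(\pi_t)\le6m.\tag{8}$$

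Request $t$ is independent of $\pi_t$, so Sort mode costs at most $(\mathrm{OPT}(p)+1268)m$ in expectation. Setup and Audit mode cost at most
$$Bm+(9n+4nW)(3\gamma m+1)=O(Bm).$$

It remains to bound Front mode. A request in Setup mode raises an alarm with probability at most $\kappa B$, and an initial audit raises at most one alarm. Together with Lemma 4 and (8), this gives
$$\mathbb EV\le1+\kappa m\,(B+17+1268/\delta)=1+O(\kappa Bm).$$
By (7) and $m\ge1/\kappa$, the expected cost of Front mode is at most
$$2m+\frac{1+\mathbb EV}{\delta\kappa}=O(Bm/\delta).$$

Thus $\mathbb EC/m\le\mathrm{OPT}(p)+O(B/\delta)$, and $B/\delta=O(\varepsilon^{-7})$. ∎

### A.2. Proving Theorem 1.2

Let $\ell_i$ be the expected distance moved from position $i$, and let $\bar\ell=\frac1n\sum_i\ell_i$.

**Near-optimality forces short moves.** Take $p_x=(2n-x)/A$, where $A=(3n^2-n)/2$. Then $\frac2{3n}\le p_x\le\frac2n$. The time-averaged law of the list converges to a stationary distribution, under which $\mathbb EX\le c$.

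Let $v_x$ be the number of items $x'>x$ that stand ahead of $x$. By (1),
$$X\ge\sum_x\frac{1+2+\dots+v_x}{A}\ge\sum_x\frac{v_x^2}{3n^2}.$$
The Cauchy–Schwarz inequality then gives $\frac1n\sum_x\mathbb Ev_x\le\sqrt{3cn}$.

Moving $x$ forward by $\ell$ places changes the number of inversions by at least $\ell-2v_x$. In stationarity the expected change is zero. Hence
$$\tfrac23\,\bar\ell\le\mathbb E\ell\le2\sum_xp_x\,\mathbb Ev_x\le4\sqrt{3cn},$$
and so $\bar\ell\le L:=11\sqrt{cn}$.

**Short moves are not competitive.** Let $q=\lceil2\sqrt{nL}\rceil$. If $q>n$, then $n/c=O(1)$ and the claim is trivial. Otherwise, generate requests in rounds. Each round chooses a fresh uniformly random set $S$ of $q$ items and makes $n$ independent uniform requests from $S$.

At the start of a round, the sum of the positions of $S$ has expectation at least $qn/2$. A request lowers this sum by at most the distance moved. That distance has expectation at most $n\bar\ell/q$, because each position is requested with probability at most $1/q$. Throughout the round, the expected sum is therefore at least
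$$qn/2-n^2L/q\ge qn/4 .$$
So the rule pays at least $n^2/4$ per round in expectation.

MTF pays at most $qn$ for the first requests to the items of $S$, and at most $q$ for each other request. Hence the offline optimum is at most $2qn$ per round. The sequence is generated independently of the rule's coins, and the number of rounds is arbitrary. The competitive ratio is thus at least $n/(8q)=\Omega((n/c)^{1/4})$. ∎
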